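# Nearly Invariant Koopman Subspaces with Dimension-Free Eigenfunction Retention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning a dictionary until it is nearly Koopman-invariant can destroy its approximate eigenfunctions, and the available bounds on this loss deteriorate exponentially with the number of pruning steps. This paper shows that no dependence on the dictionary size is necessary. Suppose the Koopman operator $\mathcal K$ has norm at most $L$ on a finite-dimensional space of complex-valued observables, and let $\epsilon\le 1/2$. We construct one subspace with invariance proximity at most $\epsilon$ that lies within $\epsilon$ of every unit function $f$ in the space with $\|\mathcal Kf\|\ge\epsilon L$ and $\sin\theta(f,\mathcal Kf)\le\exp(-\epsilon^{-C_0})$. The constant $C_0$ is absolute. No normality, measure preservation or spectral gap is assumed. For eigenvalues on a prescribed curve of finite length away from the origin, the required accuracy is polynomial in $\epsilon$. We also derive a dimension-free robust form of the Hautus test, and show that the main theorem fails if eigenfunctions are replaced by general nearly invariant subspaces.

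## I. Introduction

A finite-dimensional Koopman model is useful when its subspace of observables is close to invariant and still contains the eigenfunctions that the dictionary can resolve. In the exact setting these requirements are compatible, because the span of any family of eigenfunctions is invariant. For approximate eigenfunctions this argument fails. Their residuals accumulate, and near-dependencies among them amplify the accumulated error.

Shah and Cortés [1] encounter this difficulty as drift in subspace pruning. Their bound on the loss of an eigenfunction contains a factor of at least $\sqrt5$ for every pruning step, and there can be as many steps as dictionary elements. Their experiments show that drift does occur for large dictionaries. This raises the question of whether a larger dictionary must resolve an eigenfunction more accurately in order to keep it. We prove that it need not, provided the eigenvalue is not small relative to the norm of the operator.

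### Literature Review

Invariance proximity [2] is the worst-case relative error of Extended Dynamic Mode Decomposition (EDMD) on a subspace. Symmetric Subspace Decomposition [3] finds the largest exactly invariant subspace of a dictionary. Its tunable and recursive variants [4], [5] meet a prescribed tolerance and preserve exact eigenfunctions. The single and multiple principal vector algorithms (SPV and MPV) of [1] come with the step-dependent bounds mentioned above, and [6] extends SPV to kernel spaces. Other selection methods use one principal angle decomposition [7] or PageRank scores [8]. Residual DMD [9] certifies approximate eigenfunctions individually, without certifying their span. To our knowledge, no published result gives near invariance together with uniform retention for general dynamics, with constants independent of the dimension.

In matrix terms, approximate eigenfunctions are pseudo-eigenvectors of a rectangular matrix [10]. Any one of them can be made exact by a small perturbation, which is the basis of the formula for the distance to uncontrollability [11]. Our problem asks for one perturbation that serves all of them.

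The closest dimension-free results concern Hermitian matrices. Davidson [12] reformulated the problem of almost commuting matrices in terms of almost invariant subspaces, and Lin [13] solved it; see also [14]–[16]. Hastings [15] builds such subspaces from approximate eigenspaces attached to spectral windows and identifies their near-dependence as the main difficulty. These arguments use the spectral theorem, which is not available for a general Koopman operator.

We use none of these theorems, but we borrow several ideas. The windows come from [15]. The use of spare approximate eigenvectors to absorb a defect goes back to [12], [17]. Finite dimensionality enters by pairing left and right near-null vectors, in the spirit of [14]. Our selection step is a block version of the maximal-volume principle [18].

### Statement of Contributions

**(1) Retention for arbitrary dynamics.** For complex-valued observables, one subspace with invariance proximity at most $\epsilon$ retains, up to $\epsilon$, every sufficiently accurate approximate eigenfunction with $\|\mathcal Kf\|\ge\epsilon L\|f\|$. The required accuracy is exponentially small in a power of $1/\epsilon$, and depends on nothing else.

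**(2) Polynomial bounds on curves.** For eigenvalues on a prescribed curve of finite length away from the origin, polynomial accuracy suffices. This covers the unit circle and the real-valued setting of [1].

**(3) Consequences and limits.** We treat eigenfunctions outside the dictionary and the Hautus test. We also show that SPV and MPV admit no dimension-free guarantee, and that no method can retain all nearly invariant subspaces of a general operator.

### Notation

Inner products are linear in the first argument. We write $P_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Direct sums carry the Euclidean norm, and $\iota_j$ is the inclusion of the $j$-th summand. The letter $C$ denotes absolute constants, which may change from line to line.

## II. Preliminaries

### A. The Koopman Operator and Invariance Proximity

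For a system $x^+=T(x)$, the Koopman operator is $\mathcal Kf=f\circ T$. Observables belong to a Hilbert space $\mathcal F$, which is complex unless stated otherwise. Examples are $L_2$ spaces of empirical measures and reproducing kernel spaces.

**Standing Assumption.** The dictionary spans a subspace $\mathcal S_0\subset\mathcal F$ of finite dimension $s$, and $\mathcal K:\mathcal S_0\to\mathcal F$ is linear with norm at most $L>0$. No other property of $\mathcal K$ is used.

If $\dim\mathcal K\mathcal S=\dim\mathcal S$, the *invariance proximity* of $\mathcal S\subseteq\mathcal S_0$ is
$$\delta(\mathcal S)=\sin\theta_{\max}(\mathcal S,\mathcal K\mathcal S),\qquad \delta(\{0\})=0 .$$
For $\epsilon<1$ we use the criterion
$$\operatorname{dist}(x,\mathcal K\mathcal S)\le\epsilon\|x\|\ \text{ for all }x\in\mathcal S\quad\Longrightarrow\quad\delta(\mathcal S)\le\epsilon. \tag{1}$$
Its hypothesis makes $P_{\mathcal K\mathcal S}$ injective on $\mathcal S$, so it also gives equality of the dimensions.

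### B. Approximate Eigenfunctions

As in [1], a function $f\in\mathcal S_0$ with $\mathcal Kf\neq0$ is an *$\eta$-approximate eigenfunction* if $\sin\theta(f,\mathcal Kf)\le\eta$, where $\theta$ is the angle between the two spans. If $\|f\|=1$ and $\mu=\langle\mathcal Kf,f\rangle$, then
$$\|\mathcal Kf-\mu f\|\le\eta L,\qquad \sqrt{1-\eta^2}\,\|\mathcal Kf\|\le|\mu|\le L. \tag{2}$$

### C. Counting Singular Values

A linear map $A$ has at most $\|A\|_{\rm HS}^2/r^2$ singular values larger than $r$. Its norm therefore drops to at most $r$ after removing at most that many dimensions from its domain, or from its target. We call this the *counting bound*.

## III. Problem Statement

**Problem III.1 (Uniform Retention).** Given $\epsilon>0$, find $\eta>0$, independent of the system and the dictionary, such that some $\mathcal S^*\subseteq\mathcal S_0$ has $\delta(\mathcal S^*)\le\epsilon$ and lies within $\epsilon$ of every unit $\eta$-approximate eigenfunction with $\|\mathcal Kf\|\ge\epsilon L$.

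A lower bound on $\|\mathcal Kf\|/L$ also appears in the multi-step estimates of [1]. We do not assume that $\mathcal K$ is bounded below on $\mathcal S_0$.

**Remark III.2 (Principal Vector Pruning Does Not Suffice).** Consider a rotation of $s+1$ points with the uniform measure. Its normalized indicator functions satisfy $\mathcal Ke_j=e_{j+1}$. Let $\mathcal S_0=\operatorname{span}(e_0,\dots,e_{s-1})$. The only nonzero principal angle is $\pi/2$, with principal vector $e_0$, and removing $e_0$ reproduces the same situation. For every tolerance below one, SPV and MPV therefore discard the whole dictionary. However, $s^{-1/2}\sum_{j<s}e_j$ is a $\sqrt{2/s}$-approximate eigenfunction. $\square$

Section IV states the solution. Section V develops two tools and treats eigenvalues on curves. Section VI proves the general theorem, and Section VII gives consequences and a limitation.

## IV. Dimension-Free Retention

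**Theorem IV.1 (Retention for Arbitrary Dynamics).** There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le1/2$ and $\eta(\epsilon)=\exp(-\epsilon^{-C_0})$. Under the standing assumption, there is a complex subspace $\mathcal S^*\subseteq\mathcal S_0$ such that

(a) $\delta(\mathcal S^*)\le\epsilon$;

(b) $\operatorname{dist}(f,\mathcal S^*)\le\epsilon$ for every $\eta(\epsilon)$-approximate eigenfunction $f\in\mathcal S_0$ with $\|f\|=1$ and $\|\mathcal Kf\|\ge\epsilon L$.

The rate improves when the eigenvalues of interest form a one-dimensional set. Nothing is assumed about the rest of the spectrum.

**Theorem IV.2 (Polynomial Retention on Curves).** Let $a,\epsilon,\eta\in(0,1)$ and $\ell\ge1$. Suppose that $\Gamma\subseteq\{a\le|z|\le1\}$ can be covered by at most $\ell/r$ discs of radius $r$, for every $r\in(0,1]$. Under the standing assumption, there is $\mathcal S^*\subseteq\mathcal S_0$ with $\delta(\mathcal S^*)\le\epsilon$ such that
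$$\operatorname{dist}(f,\mathcal S^*)\le \frac{C\ell\,\eta^{1/9}}{a\epsilon}$$
for every unit $f\in\mathcal S_0$ satisfying $\|\mathcal Kf-\mu f\|\le\eta L$ for some $\mu\in L\Gamma$. If $\Gamma\subset\mathbb R$, the statement also holds for real $\mathcal F$, with a real subspace $\mathcal S^*$.

Both statements are invariant under scaling of $\mathcal K$. In Sections V and VI we take $L=1$.

## V. Frames of Approximate Eigenfunctions

### A. Decorrelating the Residuals

Rounding eigenvalues to a planar grid of mesh $h$ produces about $h^{-2}$ blocks of residuals, each of norm about $h$. Together they may have norm of order one. The next result removes this effect through a small correction of the functions.

**Lemma V.1 (Frame with Small Joint Residual).** Let $0<h\le1/4$, $\kappa\ge1$ and $\xi=\sqrt{\log(1/h)/\kappa}$. Let $\lambda_1,\dots,\lambda_n$ be distinct points of $h(\mathbb Z+i\mathbb Z)$ of modulus at most $2$. There are linear maps $V_j:\mathcal S_0\to\mathcal S_0$ with $\|V_j\|\le1+C\xi$ such that:

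(a) if $f\in\mathcal S_0$ is a unit function with $\|\mathcal Kf-\mu f\|\le h^2$ and $|\mu-\lambda_j|\le h$, then $\|f-V_jb\|\le C\xi$ for some $b$ with $\|b\|\le6$;

(b) the map $R(b_1,\dots,b_n)=\sum_j(\mathcal K-\lambda_j)V_jb_j$ satisfies
$$\|R\|\le h\sqrt\kappa+C\sqrt n\,h(h+\xi).$$

*Proof.* Let $A=P_{\mathcal S_0}\mathcal K$, and define Hilbert norms on $\mathcal S_0$ by
$$q_j(x)^2=\|x\|^2+h^{-2}\|(A-\lambda_j)x\|^2+h^{-4}\|(\mathcal K-A)x\|^2+h^{-4}\|(\mathcal K-\lambda_j)(A-\lambda_j)x\|^2 .$$
Choose an invertible map $F_j$ with $q_j(F_jb)=\|b\|$, and put $F_j'=h^{-1}(A-\lambda_j)F_j$. Then $F_j$ and $F_j'$ are contractions, and
$$(\mathcal K-\lambda_j)F_j=hF_j'+E_j,\quad \|E_j\|\le h^2,\qquad E_j':=(\mathcal K-\lambda_j)F_j',\quad\|E_j'\|\le h .$$

For $f$ as in (a), write $r=\mathcal Kf-\mu f$. Then $(A-\lambda_j)f=(\mu-\lambda_j)f+P_{\mathcal S_0}r$ and $(\mathcal K-A)f=(I-P_{\mathcal S_0})r$. The four norms in $q_j(f)$ are thus at most $1$, $2h$, $h^2$ and $5h^2$. Hence $f=F_jb$ with $\|b\|\le6$.

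Let $F'=[F_1'\ \cdots\ F_n']$, and let $H=(H_{kj})$ be the spectral projection of $F'^*F'$ for the interval $(\kappa,\infty)$. Then $\|F'(I-H)\|\le\sqrt\kappa$. Since $H\preceq F'^*F'/\kappa$,
$$\sum_k\|H_{kj}b\|^2=\langle H_{jj}b,b\rangle\le\|b\|^2/\kappa .$$
For $k\ne j$, put $Q_{kj}=hH_{kj}/(\lambda_j-\lambda_k)$. The lattice sum $\sum_{k\ne j}h^2/|\lambda_j-\lambda_k|^2$ is at most $C\log(1/h)$. The Cauchy–Schwarz inequality therefore gives $\sum_{k\neq j}\|Q_{kj}b\|\le C\xi\|b\|$. Define
$$V_j=F_j+\sum_{k\ne j}F_k'Q_{kj}.$$
Then $\|V_j-F_j\|\le C\xi$, which proves the norm bound and (a).

Using $(\mathcal K-\lambda_j)F_k'=(\lambda_k-\lambda_j)F_k'+E_k'$, we obtain
$$(\mathcal K-\lambda_j)V_j=hF'(I-H)\iota_j+\Big[hF_j'H_{jj}+E_j+\sum_{k\ne j}E_k'Q_{kj}\Big].$$
The first terms together form $hF'(I-H)$. Each bracket has norm at most $Ch(h+\xi)$. This proves (b). ∎

### B. Selection by Maximal Volume

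**Lemma V.2 (Block Selection).** Let $U_j:\mathcal D_j\to\mathcal H$ be finitely many linear maps from finite-dimensional Hilbert spaces to a Hilbert space, and let $\beta>0$. There are subspaces $\mathcal C_j\subseteq\mathcal D_j$ such that the map $Uc=\sum_jU_jc_j$ on $\mathcal C=\bigoplus_j\mathcal C_j$ satisfies

(a) $\beta\|c_j\|\le\|Uc\|$ for all $c\in\mathcal C$ and all $j$;

(b) $\operatorname{dist}(U_jb,U\mathcal C)\le2\beta\|b\|$ for all $j$ and all $b\in\mathcal D_j$.

*Proof.* Start from $\mathcal C=\{0\}$ and apply either of the following moves for as long as possible.

- Delete a unit direction $u\in\mathcal C_j$ with $\operatorname{dist}(Uu,U(\mathcal C\ominus u))<\beta$.
- Add a unit direction $b\in\mathcal D_j\ominus\mathcal C_j$ with $\operatorname{dist}(U_jb,U\mathcal C)>2\beta$.

The Gram determinant $\det(\beta^{-2}U^*U)$ on $\mathcal C$ starts at one. A deletion increases it, and an addition multiplies it by more than four. It is bounded by Hadamard's inequality, so there are finitely many additions, and hence finitely many deletions. At termination, the impossibility of deleting $c_j/\|c_j\|$ gives (a), and the impossibility of an addition gives (b). ∎

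### C. Proof of Theorem IV.2

We may assume that $\eta^{1/9}/a$ is below a small absolute constant, since otherwise $\mathcal S^*=\{0\}$ works. Put $h=\sqrt\eta$ and $\kappa=h^{-1/2}$, so that $\xi=h^{1/4}\sqrt{\log(1/h)}\le C\eta^{1/9}$.

Apply Lemma V.1 to the lattice points within $h$ of $\Gamma$. They satisfy $|\lambda_j|\ge a/2$, and there are $n\le C\ell/h$ of them. Hence $\sqrt n\|R\|\le C_1\ell\xi$ for an absolute constant $C_1$.

Apply Lemma V.2 to the maps $V_j$ with $\beta=2C_1\ell\xi/(a\epsilon)$. Set $Vc=\sum_jV_jc_j$ and $\mathcal S^*=V\mathcal C$, and let $M$ act as $\lambda_j$ on $\mathcal C_j$. Then $\mathcal KV=VM+R$, so
$$\|\mathcal KVM^{-1}c-Vc\|\le\frac2a\|R\|\,\|c\|\le\frac{2\sqrt n\|R\|}{a\beta}\|Vc\|\le\epsilon\|Vc\| .$$
By (1), $\delta(\mathcal S^*)\le\epsilon$. The two lemmas also give $\operatorname{dist}(f,\mathcal S^*)\le C\xi+12\beta$, which is the stated bound. In the real case, use only real lattice points. Every step is then real. ∎

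## VI. Construction for Arbitrary Eigenvalues

When the eigenvalues fill a planar region, $\sqrt n\|R\|$ need not be small. We must then remove the *weak* coefficient vectors, for which $\|Vc\|$ is much smaller than $\|c\|$, without losing invariance or any eigenfunction. We do so by linear constraints. Each constraint ties a weak coordinate to an average of approximate left eigenvectors taken at many separated points. A single eigenfunction interacts appreciably with at most one term of such an average.

### A. The Coefficient Model

It suffices to treat the case where $1/\epsilon$ is a large integer, and to prove the two bounds of Theorem IV.1 with $C\epsilon$ on their right-hand sides. The theorem then follows by decreasing $\epsilon$ by a constant factor. Fix
$$m=\epsilon^{-2},\quad m'=\epsilon^{-32},\quad\zeta=\epsilon^{50},\quad\tau=\epsilon^{140},\quad\sigma=\tau^6,$$
$$\omega=2^{-\tau^{-12}}\tau^7,\quad h=\omega^3,\quad\eta=h^2 .$$
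Then $\log(1/\eta)$ is bounded by a fixed power of $1/\epsilon$. The exponents are not optimized.

A *target* is a unit $\eta$-approximate eigenfunction $f$ with $\|\mathcal Kf\|\ge\epsilon$. By (2), it satisfies $\|\mathcal Kf-\mu f\|\le h^2$ for some $\mu$ with $\epsilon/2\le|\mu|\le1$.

Apply Lemma V.1 with $\kappa=1/h$ to all lattice points with $\epsilon/3<|\lambda_j|\le2$. Since $n\le Ch^{-2}$, we get $\|V_j\|\le2$ and $\|R\|\le\omega$, and the error in Lemma V.1(a) is at most $\omega$. Next, apply Lemma V.2 with $\beta=\tau$ to the maps $U_jb=(V_jb,\sigma\iota_jb)$.

On the resulting space $\mathcal C$, define $V$ and $M$ as in Section V-C. Put $W=M^{-1}$, and for $\gamma>0$ set
$$\langle c,c'\rangle_\gamma=\langle Vc,Vc'\rangle+\gamma^2\langle c,c'\rangle .$$
Norms and projections on $\mathcal C$ without a subscript are Euclidean. We have
$$\mathcal KV=VM+R,\qquad\tau\|c_j\|\le\|c\|_\sigma. \tag{3}$$
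By Lemmas V.1(a) and V.2(b), every target has a coefficient vector $c_f\in\mathcal C$ with
$$\|f-Vc_f\|\le13\tau,\qquad\sigma\|c_f\|\le13\tau. \tag{4}$$
For $\omega\le\gamma\le\sigma$, relations (3) and (4) imply
$$\|c_f\|_\gamma\le2,\qquad\|(M-\mu)c_f\|_\gamma\le C\tau. \tag{5}$$

Fix an orthonormal basis of each $\mathcal C_j$, and call its elements *nodes*. A node $e\in\mathcal C_j$ has *position* $1/\lambda_j$ and satisfies $\|Ve\|\le2$. By (3), the projection $\Pi$ onto the span of any $k$ nodes satisfies
$$\big\|\Pi:(\mathcal C,\|\cdot\|_\sigma)\to(\mathcal C,\|\cdot\|)\big\|_{\rm HS}^2\le k/\tau^2. \tag{6}$$

### B. Locating the Weak Directions

All positions lie in the square $[-3/\epsilon,3/\epsilon)^2\subset\mathbb C$. Divide it into $N=36\epsilon^{-4}$ half-open square *cells* of side $\epsilon$. Divide the cells into half-open square *tiles* of side $\zeta$. The total number $\nu=36\epsilon^{-102}$ of tiles satisfies
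$$\sqrt{\nu m'}=6\epsilon^{-67},\qquad 9\tau\sqrt{\nu m'}\le\zeta,\qquad 8\nu m'\tau\le1. \tag{7}$$

For a tile $t$, let $z_t$ be its center, $\mathcal E_t$ the span of the nodes positioned in it, and $\Pi_t=P_{\mathcal E_t}$. In each cell $\Omega$, the $9m^2+1$ tiles with the most nodes are *exceptional*, with ties broken arbitrarily. The other tiles are *ordinary*. Let $D_\Omega$ be the least number of nodes in an exceptional tile of $\Omega$.

An ordinary tile $t\subset\Omega$ has at most $D_\Omega$ nodes. By (6) and the counting bound, there is $\mathcal B_t\subseteq\mathcal E_t$ with
$$\dim\mathcal B_t\le\tau^7D_\Omega,\qquad\|P_{\mathcal E_t\ominus\mathcal B_t}c\|\le\tau^{-9/2}\|c\|_\sigma. \tag{8}$$
Let $\mathcal B=\bigoplus\mathcal B_t$, and let $\Pi_\circ$ project onto $\bigoplus(\mathcal E_t\ominus\mathcal B_t)$, where both sums run over the ordinary tiles. For $\gamma\le\sigma$ we have $\gamma\|c\|_\sigma\le\sigma\|c\|_\gamma$. Since $\nu\le1/\tau$, it follows that
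$$\gamma\|\Pi_\circ c\|\le\tau\|c\|_\gamma. \tag{9}$$
Call a cell *loaded* if $\tau^7D_\Omega\ge1$. In all other cells, every $\mathcal B_t$ is zero.

### C. A Supply of Approximate Left Eigenvectors

The next lemma is the central step. In each loaded cell, either there are many approximate left eigenvectors that are far from weak, or there are many approximate left eigenvectors very close to every tile.

**Lemma VI.1 (Dichotomy).** There are $\gamma\in[\omega/\tau,\sigma]$ and a division of the loaded cells into types I and II with the following property. For every tile $t$ of a loaded cell $\Omega$, there are points $z_{t,1},\dots,z_{t,m_t}\in\Omega$, pairwise at least $\zeta$ apart, and subspaces $\mathcal Y_{t,k}\subseteq\mathcal C$ of dimension at least $\tau^6D_\Omega/4$, such that
$$|\langle(W-z_{t,k})w,y\rangle_\gamma|\le9\tau\|w\|_\gamma\|y\|_\gamma\qquad(w\in\mathcal C,\ y\in\mathcal Y_{t,k}). \tag{10}$$
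Moreover:

- in type I, $m_t=m$ and $\gamma\|y\|\le\tau\|y\|_\gamma$ for all $y\in\mathcal Y_{t,k}$;
- in type II, $m_t=m'$ and $|z_{t,k}-z_t|\le Cm'\zeta$.

*Proof.* Consider the positive definite form
$$\mathfrak a_{z,\gamma}(c,c')=\langle V(W-z)c,V(W-z)c'\rangle+\gamma^2\langle c,c'\rangle$$
and its min–max values
$$r_i(z,\gamma)=\min_{\dim\mathcal U=i}\ \max_{0\ne c\in\mathcal U}\frac{\mathfrak a_{z,\gamma}(c,c)^{1/2}}{\|Vc\|}\in(0,\infty].$$
They are nondecreasing in $\gamma$ and satisfy $r_i(z',\gamma)\le r_i(z,\gamma)+|z-z'|$. By simultaneous diagonalization, the finite values have eigenvectors $v_i$ such that the $Vv_i$ are orthonormal and
$$\mathfrak a_{z,\gamma}(w,v_i)=r_i^2\langle Vw,Vv_i\rangle\qquad(w\in\mathcal C). \tag{11}$$

*Grid points* are the points of $\tau(\mathbb Z+i\mathbb Z)$ in loaded cells. There are at most $\tau^{-3}$ of them. Within a loaded cell $\Omega$, write $d=\lfloor\tau^4D_\Omega\rfloor\ge\tau^4D_\Omega/2$.

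*Step 1: choice of $\gamma$.* The function
$$\varphi(\gamma)=\sum_{z\ \rm grid}\frac1d\sum_{i\le d}\min\{r_i(z,\gamma)^2,1\}$$
is nondecreasing, with values in $[0,\tau^{-3}]$. Hence some $\gamma=2^{-l}\sigma$ with $0\le l<\tau^{-12}$ satisfies $\varphi(\gamma)-\varphi(\gamma/2)\le\tau^9$. Fix this $\gamma$.

At a grid point $z$, let $p$ be the number of indices $i\le d$ with $r_i(z,\gamma)\le1$. Restricting the min–max problem for $\gamma/2$ to $\operatorname{span}(v_1,\dots,v_p)$ and taking the trace gives
$$\sum_{i\le p}r_i(z,\gamma/2)^2\le\sum_{i\le p}r_i(z,\gamma)^2-\tfrac34\gamma^2\sum_{i\le p}\|v_i\|^2 .$$
Thus $\gamma^2\sum_{i\le p}\|v_i\|^2\le2\tau^9d$. By the counting bound, this span has a subspace $\mathcal N_z$ of codimension at most $2\tau^3d$ on which
$$\gamma\|c\|\le\tau^3\|Vc\|. \tag{12}$$

*Step 2: two sources of left eigenvectors.* Call a grid point *low* if at least $d/2$ of the numbers $r_1,\dots,r_d$ are at most $4\tau$. Call it *active* if at least $\tau^2d$ of them lie in $[3\tau,4\tau]$. Note that $\|W-z\|\le8/\epsilon$ in the Euclidean norm.

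At a low point, intersect $\mathcal N_z$ with the span of the $v_i$, $i\le d$, for which $r_i\le4\tau$. The intersection has dimension at least $\tau^2d/2$, and (12) gives $\|(W-z)c\|_\gamma\le5\tau\|c\|_\gamma$ on it. An operator on a finite-dimensional Hilbert space has the same singular values as its adjoint. Hence (10) holds at $z$ on a subspace of the same dimension.

At an active point, intersect $\mathcal N_z$ with the span of the $v_i$, $i\le d$, for which $r_i\in[3\tau,4\tau]$. The dimension is again at least $\tau^2d/2$. For $c$ in the intersection, put $y=(W-z)c$. Then $\|Vy\|^2\ge(9\tau^2-\tau^6)\|Vc\|^2$, so
$$\|y\|_\gamma\ge2\tau\|Vc\|,\qquad\gamma\|y\|\le(8/\epsilon)\tau^3\|Vc\|\le\tau\|y\|_\gamma .$$
In particular, $c\mapsto y$ is injective. Furthermore,
$$\langle(W-z)w,y\rangle_\gamma=\mathfrak a_{z,\gamma}(w,c)-\gamma^2\langle w,c\rangle+\gamma^2\langle(W-z)w,y\rangle .$$
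By (11) and (12), the modulus of the right-hand side is at most $17\tau^2\|w\|_\gamma\|Vc\|$. These vectors $y$ therefore satisfy (10) and the additional bound required in type I.

In both cases the dimension is at least $\tau^2d/2\ge\tau^6D_\Omega/4$.

*Step 3: every exceptional tile of a loaded cell has a grid point with $r_d\le2\tau$.* Divide the tile into squares of side $\tau^2/100$. There are at most $\tau^{-4}/4$ of them, so one contains at least $4d$ nodes. Let $z_*$ be its center, and consider the span of exactly $4d$ of these nodes.

On this span, $\|V(W-z_*)\|_{\rm HS}^2\le16d(\tau^2/100)^2$. Apply the counting bound to this map and to (6), removing at most $d$ dimensions each time. On a subspace of dimension at least $2d$ we obtain
$$\|V(W-z_*)c\|\le\tau^2\|c\|/25,\qquad\|c\|\le2\|c\|_\sigma/\tau .$$
The second inequality gives $\|Vc\|\ge\tau\|c\|/4$. Hence $r_d(z_*,\gamma)\le\tau/2$. The tile has a grid point within $\sqrt2\,\tau$ of $z_*$, and the claim follows.

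*Step 4: the dichotomy.* A loaded cell is of type I if it has $m$ active points pairwise at least $\zeta$ apart. By Step 2, these points serve all of its tiles.

Every other loaded cell is of type II. Its active points lie within distance less than $\zeta$ of a set of fewer than $m$ points. They therefore meet at most $3m$ rows and $3m$ columns of tiles. Call the remaining rows and columns *clean*. Since there are $9m^2+1$ exceptional tiles, one of them lies in a clean row or a clean column. By symmetry, assume it is a row.

Start at the grid point of this tile given by Step 3. Moving horizontally and then vertically, we can reach any grid point of any clean column in at most $2\epsilon/\tau$ steps of length $\tau$, without visiting an active point. If $r_i$ passes above $4\tau$ during a step, it was in $[3\tau,4\tau]$ before that step. This happens to fewer than $\tau^2d$ indices $i\le d$ per step, and thus to at most $2\epsilon\tau d\le d/2$ indices in total.

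All grid points of clean columns are therefore low. Every tile is within $3m+1$ columns of a clean column. In that column, choose $m'$ grid points spaced $\zeta$ apart and within $Cm'\zeta$ of $z_t$, and apply Step 2. ∎

### D. The Constrained Subspace

Fix $\gamma$ from Lemma VI.1 and let $\mathcal G=(\mathcal C,\langle\cdot,\cdot\rangle_\gamma)$. The spaces $\mathcal B_t$ and $\mathcal E_t$ keep their Euclidean norms. A dagger denotes the adjoint with respect to these inner products.

Order the loaded cells by nondecreasing $D_\Omega$. In this order, for each ordinary tile $t\subset\Omega$ and each $k\le m_t$, choose an isometry $Y_{t,k}:\mathcal B_t\to\mathcal G$ whose range

- lies in $\mathcal Y_{t,k}$;
- is orthogonal in $\mathcal G$ to all ranges chosen before;
- is Euclidean-orthogonal to every $\mathcal B_{t'}$ with $t'$ in $\Omega$ or in an earlier cell.

This is possible. By (7) and (8), the number of linear constraints plus $\dim\mathcal B_t$ is at most $2\nu m'\tau^7D_\Omega\le\tau^6D_\Omega/4$.

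Let $\mathcal Y_{\rm I}$ be the sum of the ranges that belong to type I cells. By Lemma VI.1, the Cauchy–Schwarz inequality and (7),
$$\gamma\|y\|\le\zeta\|y\|_\gamma\qquad(y\in\mathcal Y_{\rm I}). \tag{13}$$

Define an isometry $Y:\mathcal B\to\mathcal G$ and maps $\pi,\Psi:\mathcal G\to\mathcal B$ by
$$Yu=\sum_t m_t^{-1/2}\sum_{k\le m_t}Y_{t,k}u_t,\qquad\pi=\gamma P_{\mathcal B},\qquad\Psi=gY^\dagger-\pi,\qquad g=1-\frac1N .$$
The contraction $Z=\pi Y$ sends the part of $\mathcal B$ in each cell into later cells, so $Z^N=0$. Therefore
$$\Psi Y=g-Z,\qquad\|(g-Z)^{-1}\|\le Ng^{-N}\le4N. \tag{14}$$
Write $\Psi=\Psi_{\rm I}+\Psi_{\rm II}$, splitting $\mathcal B$ according to the type of the cell.

It remains to treat the exceptional tiles, of which there are at most $C\epsilon^{-8}$. Apply Lemma V.2 with $\beta=\epsilon^7$ to the adjoints of the maps $\gamma\Pi_t:\ker\Psi\to\mathcal E_t$, for exceptional $t$. Let $\mathcal X=\bigoplus\mathcal X_t$ be the selected space, and define
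$$\Xi=\gamma P_{\mathcal X},\qquad\mathcal M=\ker\Psi\cap\ker\Xi,\qquad\mathcal S^*=V\mathcal M .$$
By Lemma V.2(a), the restriction of $\Xi$ to $\ker\Psi$ has a right inverse of norm at most $C\epsilon^{-11}$. By Lemma V.2(b),
$$\gamma\|\Pi_tc\|\le2\epsilon^7\|c\|_\gamma\qquad(c\in\mathcal M,\ t\text{ exceptional}). \tag{15}$$

The next result shows that $\mathcal M$ contains no weak vectors, and that type I constraints can be restored at a constant cost.

**Lemma VI.2 (Conditioning of the Constraints).** For all $c\in\mathcal M$ and $w\in\mathcal G$,
$$\|c\|_\gamma\le9\epsilon^{-2}\|Vc\|, \tag{16}$$
$$\operatorname{dist}_{\mathcal G}(w,\mathcal M)\le3\|\Psi_{\rm I}w\|+C\epsilon^{-15}\big(\|\Psi_{\rm II}w\|+\|\Xi w\|\big). \tag{17}$$

*Proof.* Since $\Psi c=0$, we have $\|\pi c\|\le g\|c\|_\gamma$. Together with (9) and (15), this gives
$$\gamma^2\|c\|^2\le(g^2+\tau^2+C\epsilon^6)\|c\|_\gamma^2\le\Big(1-\frac1{2N}\Big)\|c\|_\gamma^2 .$$
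Thus $\|c\|_\gamma^2\le2N\|Vc\|^2$, which proves (16).

For (17), put $w_1=w-g^{-1}Y\Psi_{\rm I}w$. The correction has norm at most $2\|\Psi_{\rm I}w\|$ and lies in $\mathcal Y_{\rm I}$. By (13) and (14),
$$\|\Psi w_1\|\le\|\Psi_{\rm II}w\|+2\zeta\|\Psi_{\rm I}w\|,\qquad\|\Xi w_1\|\le\|\Xi w\|+2\zeta\|\Psi_{\rm I}w\| .$$
The vector $w_2=w_1-Y(g-Z)^{-1}\Psi w_1$ lies in $\ker\Psi$, within $4N\|\Psi w_1\|$ of $w_1$. Since $\Xi$ is a contraction on $\mathcal G$, the distance from $w_2$ to $\mathcal M$ is at most
$$C\epsilon^{-11}\|\Xi w_2\|\le C\epsilon^{-11}\big(\|\Xi w_1\|+4N\|\Psi w_1\|\big).$$
Adding the three corrections and using $C\epsilon^{-15}\zeta\le1$ proves (17). ∎

### E. Proof of Theorem IV.1

*Invariance.* Let $c\in\mathcal M$, and let $\widehat W$ act as $z_t$ on $\mathcal E_t$. Then $\|W-\widehat W\|\le\zeta$, and $\widehat W$ commutes with $P_{\mathcal B}$ and $P_{\mathcal X}$. Since $\Xi c=0$, we get $\|\Xi Wc\|\le\zeta\|c\|_\gamma$.

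Since $\Psi c=0$, we have $\Psi Wc=(\Psi W-\widehat W\Psi)c$. Its component in $\mathcal B_t$ is
$$\frac g{\sqrt{m_t}}\sum_k(z_{t,k}-z_t)Y_{t,k}^\dagger c+\frac g{\sqrt{m_t}}\sum_kY_{t,k}^\dagger(W-z_{t,k})c-\gamma P_{\mathcal B_t}(W-\widehat W)c .$$
By (10) and (7), the last two terms, taken over all tiles, have norm at most $2\zeta\|c\|_\gamma$. The first term has norm at most
$$\max_k|z_{t,k}-z_t|\,\Big(\sum_k\|Y_{t,k}^\dagger c\|^2\Big)^{1/2}.$$

The ranges of the $Y_{t,k}$ are orthogonal in $\mathcal G$. By (13), the $\mathcal G$-orthogonal projection of $c$ onto $\mathcal Y_{\rm I}$ has norm at most $\|Vc\|+\zeta\|c\|_\gamma$. The distances $|z_{t,k}-z_t|$ are at most $2\epsilon$ in type I, and at most $Cm'\zeta=C\epsilon^{18}$ in type II. Consequently,
$$\|\Psi_{\rm I}Wc\|\le2\epsilon\|Vc\|+3\zeta\|c\|_\gamma,\qquad\|\Psi_{\rm II}Wc\|\le C\epsilon^{18}\|c\|_\gamma .$$

By (17) and (16), we can write $Wc=c'+e$ with $c'\in\mathcal M$ and $\|e\|_\gamma\le C\epsilon\|Vc\|$. Relation (3) gives
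$$\mathcal KVc'-Vc=RWc-\mathcal KVe .$$
Here $\|\mathcal KVe\|\le C\epsilon\|Vc\|$. Since $\omega\le\tau\gamma$, we also have
$$\|RWc\|\le(3/\epsilon)\,\tau\|c\|_\gamma\le\epsilon\|Vc\| .$$
Criterion (1) yields $\delta(\mathcal S^*)\le C\epsilon$.

*Retention.* Let $f$ be a target and put $x=c_f$. By (4), both $\|\pi x\|$ and $\|\Xi x\|$ are at most $13\tau$. For $z=z_{t,k}$,
$$(1-z\mu)x=(W-z)Mx+z(M-\mu)x .$$
Apply $Y_{t,k}^\dagger$, and use (10), (5) and $|z|\le5/\epsilon$. This gives
$$|\mu|\,|z_{t,k}-1/\mu|\,\|Y_{t,k}^\dagger x\|\le C\tau/\epsilon .$$

For each tile, at most one index $k$ has $|z_{t,k}-1/\mu|<\zeta/2$. For all other indices,
$$\|Y_{t,k}^\dagger x\|\le C\tau/(\epsilon^2\zeta)=C\epsilon^{88},$$
and by (7) their total contribution to $Y^\dagger x$ is at most $C\epsilon^{21}$. The remaining indices, at most one per tile, are controlled by Bessel's inequality. They contribute at most $2/\sqrt m$ over the type I cells and at most $2/\sqrt{m'}$ over the type II cells. Hence
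$$\|\Psi_{\rm I}x\|\le C\epsilon,\qquad\|\Psi_{\rm II}x\|\le C\epsilon^{16}.$$
By (17), $\operatorname{dist}_{\mathcal G}(x,\mathcal M)\le C\epsilon$. Since $V:\mathcal G\to\mathcal F$ is a contraction, (4) gives $\operatorname{dist}(f,\mathcal S^*)\le C\epsilon$. The subspace $\mathcal S^*$ does not depend on $f$, so the proof is complete. ∎

**Remark VI.3 (Computation).** Both constructions use only the inner products among the dictionary functions and their images. They require no prior knowledge of the eigenfunctions. For fixed tolerances, they consist of polynomially many eigenvalue and singular value decompositions of size polynomial in $s$. The dependence on $\epsilon$ in Section VI is far too large for direct numerical use. Also, exact eigenfunctions are guaranteed to survive only up to the stated error, whereas SPV preserves them exactly. $\square$

## VII. Consequences and Limits

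### A. Retention of External Eigenfunctions

**Corollary VII.1 (External Eigenfunctions).** Suppose $\|\mathcal K\|\le L$ on all of $\mathcal F$, and let $\mathcal S^*$ be as in Theorem IV.1. Let $\phi\in\mathcal F$ be a unit eigenfunction whose eigenvalue satisfies $|\lambda|\ge2\epsilon L$. If $\operatorname{dist}(\phi,\mathcal S_0)\le\epsilon\,\eta(\epsilon)/2$, then $\operatorname{dist}(\phi,\mathcal S^*)\le2\epsilon$.

*Proof.* Put $f=P_{\mathcal S_0}\phi$ and $r=\|\phi-f\|$. Then $\|\mathcal Kf-\lambda f\|\le2Lr$ and $\|\mathcal Kf\|\ge|\lambda|-Lr\ge\epsilon L$. Hence $\sin\theta(f,\mathcal Kf)\le2r/\epsilon\le\eta(\epsilon)$, and Theorem IV.1 applies to $f/\|f\|$. ∎

### B. A Robust Hautus Test

**Corollary VII.2 (Simultaneous Hautus Test).** Let $0<\epsilon\le1/2$. Let $A$ and $G$ be complex state and output matrices of any size, with $\|[A;G]\|\le1$. There is a pair $(\tilde A,\tilde G)$ with $\|[A-\tilde A;\,G-\tilde G]\|\le\epsilon$ whose unobservable subspace lies within $\epsilon$ of every unit vector $x$ satisfying
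$$\min_{\mu\in\mathbb C}\|(A-\mu)x\|+\|Gx\|\le\eta(\epsilon/3).$$

*Proof.* Embed the state space in the direct sum of the state and output spaces, and put $\mathcal Kx=((A+2)x,Gx)$. Then $\|x\|\le\|\mathcal Kx\|\le3\|x\|$. Theorem IV.1 with tolerance $\epsilon/3$ gives a subspace $\mathcal S^*$ within $\epsilon$ of all the stated vectors. The map $\Delta=(I-P_{\mathcal S^*})\mathcal KP_{\mathcal S^*}$ has norm at most $3\delta(\mathcal S^*)\le\epsilon$. For $[\tilde A;\tilde G]=[A;G]-\Delta$, the subspace $\mathcal S^*$ is $\tilde A$-invariant and lies in $\ker\tilde G$. ∎

### C. Subspaces Cannot Replace Eigenfunctions

In the exact setting, one invariant subspace contains all the others [3]. This has no approximate counterpart under the standing assumption.

**Proposition VII.3 (No Maximal Nearly Invariant Subspace).** For every $n\ge1$, there are a space $\mathcal S_0$ of dimension $2n+2$, a linear map $\mathcal K$ with $\|x\|\le\|\mathcal Kx\|\le3\|x\|$, and subspaces $\mathcal U,\mathcal U'\subset\mathcal S_0$ with $\delta(\mathcal U)=0$ and $\delta(\mathcal U')\le2^{-n}$, such that the following holds. If $\epsilon<1/13$, no $\mathcal S\subseteq\mathcal S_0$ with $\delta(\mathcal S)\le\epsilon$ lies within $\epsilon$ of all unit vectors of both $\mathcal U$ and $\mathcal U'$.

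*Proof.* Take orthonormal vectors $e_0,\dots,e_n,b_0,\dots,b_{n+1}$, and let $\mathcal S_0$ be the span of all of them except $b_{n+1}$. Put $\mathcal K=2+J$, where
$$Je_j=e_{j+1}\ \ (j<n),\qquad Je_n=0,\qquad Jb_j=b_{j+1}/2 .$$
The spaces $\mathcal U=\operatorname{span}(e_j)$ and $\mathcal U'=\operatorname{span}(e_j+2^{-j}b_j)$ have the stated invariance proximities.

Suppose that $\mathcal S$ exists, and let $\mathcal S'=\mathcal S\cap\mathcal U^\perp$. Since $\mathcal S=P_{\mathcal S}\mathcal U\oplus\mathcal S'$, every $v\perp\mathcal U$ satisfies
$$\operatorname{dist}(v,\mathcal S')\le\operatorname{dist}(v,\mathcal S)+2\epsilon\|v\| .$$
For unit $x\in\mathcal S'$, this gives $\operatorname{dist}(2Jx,\mathcal S')\le8\epsilon$. The map $2J$ is isometric on $\mathcal S'$, so $J\mathcal S'$ and $\mathcal S'$ have equal dimension. Every unit vector of $\mathcal S'$ is therefore within $8\epsilon$ of $J\mathcal S'$, which is orthogonal to $b_0$. Thus $\|P_{\mathcal S'}b_0\|\le8\epsilon$.

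On the other hand, $b_0=(e_0+b_0)-e_0$ is within $3\epsilon$ of $\mathcal S$, and hence within $5\epsilon$ of $\mathcal S'$. This forces $1\le13\epsilon$, a contradiction. ∎

## VIII. Conclusions

For complex-valued observables and eigenvalues that are not small relative to the operator norm, near invariance and eigenfunction retention are compatible at an accuracy that does not depend on the dictionary size. The growth of drift with the dictionary is therefore a property of particular pruning rules. For eigenvalues on a prescribed curve of finite length, the required accuracy is polynomial in the tolerance. We have not determined whether polynomial accuracy suffices in Theorem IV.1, or whether its subspace can always be chosen closed under complex conjugation for real systems. Finding a practical algorithm with the same guarantee also remains open.
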